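# When do limits of maximum likelihood estimates come from complete collineations?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bérczi, Hamilton, Reichenbach and Seigal use a complete collineation to perturb a degenerate sample so that the maximum likelihood estimate (MLE) converges in every directed Gaussian graphical model. We ask whether every perturbation with this property has the same limits as one built from a complete collineation. We give a necessary and sufficient condition in terms of the dimension of a stratum in a flag variety. For perturbations on a single scale, the condition is that the realisation space of the matroid of the sample is smooth at the sample. With two scales, there is a counterexample on six variables. If convergence is also required after every linear change of variables, then the answer is always yes. In that setting, three identities between regression coefficients characterise the choices of MLE that come from complete collineations.

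## 1. Introduction

This paper concerns the choice of a maximum likelihood estimate (MLE) when the data do not determine one. We work over $\mathbb K\in\{\mathbb R,\mathbb C\}$, and view $n$ observations of $m$ variables as a linear map $f:V=\mathbb K^m\to\mathbb K^n$. In the Gaussian model on a directed acyclic graph (DAG), the edge weights $\Lambda$ are estimated by regressing each column of $f$ on its parent columns. This estimate, the $\Lambda$-MLE, always exists. It is not unique if the parent columns of some vertex are dependent.

Bérczi, Hamilton, Reichenbach and Seigal [BHRS23] resolve the ambiguity using complete collineations. From a complete collineation with first term $[f]$ they build a *stabilisation* $f+f'$. They prove that the $\Lambda$-MLE given $f+\epsilon f'$ converges to a $\Lambda$-MLE given $f$, for all DAGs at once. We study the converse.

**Why ask for a converse?** Under an arbitrary perturbation of $f$, the edge weights can diverge. Stabilisations avoid this, but other perturbations might avoid it too, and might select other MLEs. Call a sequence of injective samples $Y_\nu\to f$ an *approximation* of $f$. Call it *admissible* if its $\Lambda$-MLEs converge for every DAG on $\{1,\dots,m\}$. Our question is the following.

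> Given an admissible approximation, is there one complete collineation that produces the same limits for every DAG?

To use all the information in a complete collineation, we give each term its own scale. A *graded stabilisation* of $f$ is a family
$$\widetilde f(\epsilon)=f_1+\epsilon f_2+\dots+\epsilon^{t-1}f_t,\qquad f_1=f,$$
of injective maps, where the $f_k$ are non-zero, have pairwise orthogonal images, and have ranks summing to $m$. For $t=2$ these are the families $f+\epsilon f'$ of [BHRS23], formed using any inner product on $V$ rather than only the standard one.

**Main results.** After passing to a subsequence, an approximation has a *kernel flag*
$$V=K_0\supsetneq K_1\supsetneq\dots\supsetneq K_t=0,\qquad K_1=\ker f,$$
which sorts directions by the rate at which $Y_\nu$ shrinks them (Definition 3.1). We have $t=2$ when the singular values tending to zero all do so at the same rate.

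Let $\mathcal A$ be the set of coordinate subspaces of $V$. The *stratum* $Z(K_\bullet)$ is the scheme of flags that meet each $A\in\mathcal A$ in the same dimensions as $K_\bullet$. Write $\operatorname{gr}_kA$ for the image of $A\cap K_{k-1}$ in $\operatorname{gr}_kV=K_{k-1}/K_k$, and set
$$d(K_\bullet)=\sum_{k<l}\dim\{X\in\operatorname{Hom}(\operatorname{gr}_lV,\operatorname{gr}_kV): X(\operatorname{gr}_lA)\subseteq\operatorname{gr}_kA\ \text{ for all }A\in\mathcal A\}.$$

**Theorem 1.1.** *Fix a sample $f$ and a flag $K_\bullet$ with $K_1=\ker f$. Then:*

(a) *the dimension of $Z(K_\bullet)$ at $K_\bullet$ is at most $d(K_\bullet)$;*

(b) *equality holds if and only if every admissible approximation of $f$ with kernel flag $K_\bullet$ has the same limit $\Lambda$-MLEs, for all DAGs simultaneously, as some graded stabilisation of $f$. The graded stabilisation can then be chosen with kernel flag $K_\bullet$;*

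(c) *for $t=2$, equality holds if and only if the realisation space of the matroid of columns of $f$ is smooth, as a scheme, at the point given by $f$.*

Both outcomes occur. For complex samples of rank three, the condition in (c) always holds for $m\le 11$ and can fail for $m=12$. For $t=3$ we give an explicit real counterexample with $m=6$. See Section 5.4.

Our second result shows that the obstruction disappears if the vertices of a DAG may be any basis of $V$, that is, linear combinations of the measured variables. We then need to regress any $y\in V$ on any subspace $A\subseteq V$. A *regression rule* is a family of maps $P_A:V\to A$, one for each subspace. We assume neither linearity nor continuity. The *slope* $\beta(y,x)$ is defined for $x\neq0$ by $P_{\langle x\rangle}y=\beta(y,x)x$.

A rule *fits $f$* if $f(y-P_Ay)\perp f(A)$ for all $y$ and $A$. This says that it selects a $\Lambda$-MLE for each DAG on each basis. Consider the identities

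- **(R1)** $P_A(cy+a)=cP_Ay+a$ for $c\in\mathbb K$ and $a\in A$;
- **(R2)** $P_AP_B=P_A$ for $A\subseteq B$;
- **(R3)** $\beta(x,y)\beta(y,z)\beta(z,x)=\overline{\beta(y,x)\beta(z,y)\beta(x,z)}$ for non-zero $x,y,z$.

Least squares for an injective sample satisfies all three. The first is the usual equivariance of a regression estimator, and the second is the omitted variable formula. The third holds because a slope is a covariance divided by a variance.

**Theorem 1.2.** *For a sample $f$ and a regression rule, the following are equivalent:*

(a) *the rule fits $f$ and satisfies (R1), (R2) and (R3);*

(b) *the rule is the pointwise limit of least squares along an approximation of $f$;*

(c) *the rule is the pointwise limit of least squares along a graded stabilisation of $f$.*

*In (c), the rule determines $t$ and determines each form $x\mapsto\|f_kx\|^2$ up to a positive scalar.*

The layers of a complete collineation are already forced by (R1), (R2) and measurability. We call a rule *coherent* if it satisfies (R1) and (R2). We call it *measurable* if $\beta$ is Borel on $A\times(A\setminus\{0\})$ for each two-dimensional subspace $A$. Given coherent rules on the summands of $V=V_1\oplus\dots\oplus V_t$, their *lexicographic product* is the coherent rule with slopes
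$$\beta(y,x)=\beta_k(y_k,x_k),\qquad\text{where $x_k$ is the first non-zero component of $x$.}\tag{1.1}$$

**Theorem 1.3.** *The measurable coherent rules that fit $f$ are exactly the lexicographic products in which:*

(a) *$V_2\oplus\dots\oplus V_t=\ker f$, and the rule on $V_1$ is least squares given $f$;*

(b) *each later factor either is a measurable coherent rule in dimension two, or has slopes $B(y,x)/B(x,x)$ for a sesquilinear form $B$ with $B(x,x)\ne0$ for $x\neq0$.*

Here sesquilinear means bilinear if $\mathbb K=\mathbb R$. Measurability cannot be omitted (Example 6.5).

**Related work.** The closest work is [BHRS23], which proves convergence along stabilisations and asks which MLEs of one fixed DAG they reach. It does not classify the limits of other perturbations. Limits of least squares over several scales appear in the layered least squares of Vavasis and Ye [VY96]. Matroid strata were introduced in [GGMS87], and their singularities in small cases were studied by Corey and Luber [CL23]. We know of no earlier link between these singularities and limits of MLEs.

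Theorem 1.2 is a linear analogue of the description of conditional probability systems as limits of positive distributions and as lexicographic systems [Mye86, BBD91]. Csiszár [Csi91] characterises least squares by axioms that include a transitivity property similar to (R2). His selection rules are continuous, whereas ours are discontinuous as soon as $t\geq2$. The equivalence of (b) and (c) is close in spirit to the description of pointwise limits of projective maps in [Aki98].

Birkhoff and von Neumann [BvN36] showed that, in dimension at least three, an order-reversing *involution* sending each subspace to a complement comes from a Hermitian form. Theorem 1.3 treats measurable maps that need not be involutions. Its proof adapts the classical coordinate proof of the fundamental theorem of projective geometry to non-injective maps. For such maps between planes see [CV80, HS82], and for a survey see [AS16, Section 5].

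**Organisation.** Sections 2 and 3 collect geometric and statistical preliminaries. Section 4 computes the limit MLE along a graded stabilisation. Section 5 proves Theorem 1.1, and Section 6 proves Theorems 1.2 and 1.3. Section 7 lists open questions.

## 2. Algebraic Geometry preliminaries

We set up coordinates adapted to a flag, and find local equations for its stratum.

### 2.1. Flags and graded subspaces

Fix a flag $K_\bullet$. A *splitting* is a decomposition $V=V_1\oplus\dots\oplus V_t$ with $K_k=V_{k+1}\oplus\dots\oplus V_t$. Fix a splitting and an inner product $H$ for which the $V_k$ are orthogonal. Orthogonal complements in $V$ and adjoints $X^\dagger$ refer to $H$. Inner products are linear in their first argument.

For a subspace $A$, let $A_k\subseteq V_k$ be the copy of $\operatorname{gr}_kA$, and let $A_k'$ be its orthogonal complement in $V_k$. Put $\operatorname{gr}A=\bigoplus A_k$, so that $(\operatorname{gr}A)^\perp=\bigoplus A'_k$.

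A map $X$ between graded spaces has blocks $X_{kl}$ from degree $l$ to degree $k$. We call $X$ *upper* if its non-zero blocks have $k<l$, and *lower* if they have $k>l$. Let $\mathfrak n$ be the space of upper endomorphisms of $V$, and let $N$ be the group $1+\mathfrak n$.

A *scaling* is a map $\tau$ acting on each $V_k$ by a scalar $\tau_k>0$. It acts on maps by $\tau\cdot X=\tau X\tau^{-1}$, which multiplies $X_{kl}$ by $\tau_k/\tau_l$. A sequence of scalings is *steep* if $\tau_1=1$ and $\tau_{k+1}/\tau_k\to0$ for all $k<t$. We write $\tau(\epsilon)$ for the scaling with $\tau_k=\epsilon^{2k-2}$.

The graphs of maps $T:\operatorname{gr}A\to(\operatorname{gr}A)^\perp$ form an affine chart of the Grassmannian, with origin $\operatorname{gr}A$. A scaling sends the graph of $T$ to the graph of $\tau\cdot T$.

**Lemma 2.1.** *The subspace $A$ is the graph of a lower map. For $g\in N$, the subspace $g(\operatorname{gr}A)$ is the graph of an upper map.*

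*Proof.* Lift $a\in A_l$ to $x\in A\cap K_{l-1}$. Subtracting elements of $A\cap K_l$, $A\cap K_{l+1},\dots$ in turn, we arrange that $x_k\in A'_k$ for all $k>l$. Since $\dim A=\dim\operatorname{gr}A$, this proves the first claim. The restriction of $g$ to $\operatorname{gr}A$ has components $1+X$ in $\operatorname{gr}A$ and $X'$ in $(\operatorname{gr}A)^\perp$, with $X$ and $X'$ upper. Its image is the graph of $X'(1+X)^{-1}$. ∎

### 2.2. The stratum of a flag

**Definition 2.2 (The stratum).** The scheme $Z(K_\bullet)$ consists of the flags $K'_\bullet$ such that $A\to V/K'_k$ and $A\to V/K_k$ have the same rank for all $A\in\mathcal A$ and all $k$. Its equations are the minors of size one more than these ranks.

For $t=2$ this is the realisation space, inside the Grassmannian, of the matroid of columns of $f$. Our equations define the same scheme as the Plücker coordinates of the non-bases. Indeed, those coordinates lie in our ideal. Conversely, extend a maximal independent set of columns from $A$ to a basis of the column space. In that basis, the rank condition on $A$ is the vanishing of certain matrix entries, and each is a unit times the Plücker coordinate of a non-basis.

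Take the product over $A\in\mathcal A$ of the charts from Section 2.1. It is a vector space $E\oplus E'$, where $E$ collects the blocks with $k<l$ and $E'$ those with $k\geq l$. Write $p^+$ for the component of $p$ in $E$. The origin is the tuple $\mathbf o=(\operatorname{gr}A)_{A\in\mathcal A}$. By Lemma 2.1, the tuple $\mathbf a=(A)_{A\in\mathcal A}$ is lower, and the orbit $N\mathbf o$ is contained in $E$. For $g\in N$ near $1$, define
$$\Phi(g)=(g\mathbf a)^+\in E.$$
This is a rational map, regular at $1$, with $\Phi(1)=0$. Let $\mathfrak u\subseteq\mathfrak n$ consist of the maps that preserve $\operatorname{gr}A$ for all $A\in\mathcal A$. It is the sum of its blocks, and has dimension $d(K_\bullet)$.

**Lemma 2.3 (Local equations).** *In the chart $g\mapsto g^{-1}K_\bullet$ of the flag variety, $Z(K_\bullet)$ is the scheme $\{\Phi=0\}$ near $g=1$. If $t=2$, its Zariski tangent space there is $\mathfrak u$.*

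*Proof.* Let $gA$ be the graph of $T$. The map $gA\to V/K_k$ has matrix
$$\begin{pmatrix}1&0\\ *&(T_{jl})_{j\le k<l}\end{pmatrix},$$
and the size of the identity block is the rank of $A\to V/K_k$. So the minors generate the ideal of entries of the $T_{jl}$ with $j\le k<l$. As $k$ varies, these are all the upper blocks.

For $t=2$ and $g=1+X$, the map in question is $A\to V_1$, $a\mapsto a_1+Xa_2$. Its rank is preserved to first order if and only if $X$ sends the kernel $A_2$ into the image $A_1$. ∎

## 3. Algebraic Statistics preliminaries

We assume throughout that $f\ne0$ and $n\ge m$. The second condition can be arranged by repeating the observations [BHRS23, Proposition 4.1].

### 3.1. MLEs as projections

The model on a DAG is given by $y_i=\sum_{j\to i}\lambda_{ij}y_j+\varepsilon_i$, where the $\varepsilon_i$ are independent centred Gaussians with variances $\omega_i$. Put $A=\langle e_j:j\to i\rangle$ and $a=\sum_{j\to i}\lambda_{ij}e_j$. The weights form a $\Lambda$-MLE given $Y$ if and only if the normal equations $Y(e_i-a)\perp Y(A)$ hold for all $i$. The MLE exists if and only if all the numbers $\frac1n\|Y(e_i-a)\|^2$ are positive, and these numbers then estimate the $\omega_i$. See [BHRS23, Section 3.2].

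Let $h_Y(x,y)=\langle Yx,Yy\rangle$. If $Y$ is injective, then $a=P^Y_Ae_i$, where $P_A^Y$ is the $h_Y$-orthogonal projection onto $A$. Every pair $(i,A)$ with $A\in\mathcal A$ and $e_i\notin A$ occurs in some DAG. So an approximation is admissible if and only if $P_A^{Y_\nu}$ converges for every $A\in\mathcal A$. Equivalently, $\ker P_A^{Y_\nu}$ converges to a complement of $A$.

We denote this complement by $A^*$ and call it the *residual space*. Knowing all residual spaces is the same as knowing all limit $\Lambda$-MLEs. The normal equations and the variance estimates pass to the limit. Hence the limit is a $\Lambda$-MLE given $f$, and the full MLE converges to an MLE given $f$ whenever there is one.

### 3.2. The kernel flag of an approximation

**Definition 3.1 (Kernel flag).** An approximation has *kernel flag* $K_\bullet$ if its singular values, in decreasing order, fall into $t$ consecutive groups such that:

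(i) ratios within each group are bounded;

(ii) ratios of a later group to an earlier group tend to zero;

(iii) the span of the right singular vectors after the $k$-th group tends to $K_k$.

By compactness, every approximation has a subsequence with a kernel flag. Necessarily $K_1=\ker f$.

**Lemma 3.2 (Normal form).** *Let $(Y_\nu)$ have kernel flag $K_\bullet$, and split the flag orthogonally for the standard inner product. Along a subsequence,*
$$h_{Y_\nu}(x,y)=H_\nu(\tau_\nu g_\nu x,\,g_\nu y).\tag{3.1}$$
*Here $(\tau_\nu)$ is steep, $g_\nu\to1$ in $N$, and $H_\nu\to H$ are inner products for which the $V_k$ are orthogonal. Moreover $H=h_f$ on $V_1$.*

*Proof.* The singular value decomposition gives $\|Y_\nu x\|=\|D_\nu\tau_\nu^{1/2}q_\nu x\|$. Here $q_\nu\to1$ is unitary, $(\tau_\nu)$ is steep, and $D_\nu$ is block diagonal with $D_\nu^{\pm1}$ bounded. Pass to a subsequence on which $D_\nu$ converges.

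Factor $q_\nu=p_\nu g'_\nu$, where $p_\nu\to1$ preserves the flag and $g'_\nu\to1$ in $N$. Then $\tau_\nu^{1/2}p_\nu\tau_\nu^{-1/2}\to1$. Therefore
$$h_{Y_\nu}(x,y)=H'_\nu(\tau_\nu^{1/2}g'_\nu x,\tau_\nu^{1/2}g'_\nu y),$$
where $H'_\nu$ tends to a block diagonal inner product $H$. Block Cholesky factorisation gives $H'_\nu(x,y)=H_\nu(g''_\nu x,g''_\nu y)$, with $H_\nu\to H$ block diagonal and $g''_\nu\to1$ in $N$. Set $g_\nu=(\tau_\nu^{-1/2}g''_\nu\tau_\nu^{1/2})g'_\nu$. The conjugation shrinks upper blocks, so $g_\nu\to1$, and (3.1) holds. Taking the limit in (3.1) gives the last claim. ∎

## 4. From complete collineations to graded stabilisations

Let $\widetilde f(\epsilon)=\sum\epsilon^{k-1}f_k$ be a graded stabilisation, with $\epsilon>0$. The spaces $V_k=\bigcap_{l\ne k}\ker f_l$ form a direct sum decomposition of $V$, and hence split a flag $K_\bullet$. They are orthogonal for $H=h_{\widetilde f(1)}$. The induced maps
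$$K_{k-1}\to\mathbb K^n/(\operatorname{im}f_1+\dots+\operatorname{im}f_{k-1})$$
have kernels $K_k$. Each goes from the kernel to the cokernel of its predecessor, so they form an affine lift of a complete collineation [BHRS23, Section 2.2].

Conversely, an affine lift and a splitting of its kernel flag give a graded stabilisation, on identifying cokernels with orthogonal complements in $\mathbb K^n$. For the standard orthogonal splitting, $\widetilde f(1)$ is the output of [BHRS23, Construction 1]. Since $n\ge m$, every flag with $K_1=\ker f$, every splitting, and every choice of inner products on $V_2,\dots,V_t$ can be realised.

**Proposition 4.1 (Limit along a graded stabilisation).** *For every subspace $A\subseteq V$, the projection $P_A^{\widetilde f(\epsilon)}$ converges as $\epsilon\to0$. The residual space is $(\operatorname{gr}A)^\perp$.*

*Proof.* We have $h_{\widetilde f(\epsilon)}(x,y)=H(\tau(\epsilon)x,y)$, so the kernel of the projection is $(\tau(\epsilon)A)^\perp$. By Lemma 2.1, $\tau(\epsilon)A$ tends to $\operatorname{gr}A$, and $(\operatorname{gr}A)^\perp$ is a complement of $A$. ∎

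**Example 4.2 (Dropping redundant columns).** A common convention gives weight zero to each regressor whose column lies in the span of the earlier regressors. Let $j_2>\dots>j_t$ index the columns of $f$ that depend on earlier columns. Put $f_k(x)=x_{j_k}v_k$, with $v_2,\dots,v_t$ orthonormal in $(\operatorname{im}f)^\perp$. This defines a graded stabilisation.

For $A\in\mathcal A$ and $k\geq2$, we have $\operatorname{gr}_kA\ne0$ exactly when some relation among the columns in $A$ has last index $j_k$. In that case every $u\in A^*$ has $u_{j_k}=0$. So this convention is the limit along a complete collineation of maximal length.

## 5. MLEs given approximations in the limit

In this section we prove Theorem 1.1. Fix a graded stabilisation $\widetilde f$ whose splitting is the standard orthogonal splitting of $K_\bullet$. We use the coordinates of Section 2 for its inner product $H$. By Lemma 3.2 and Section 4, any approximation with kernel flag $K_\bullet$ has a subsequence of the form (3.1) for some such $\widetilde f$.

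### 5.1. When is an approximation admissible?

**Proposition 5.1.** *An approximation of the form (3.1) is admissible if and only if $\tau_\nu\cdot\Phi(g_\nu)$ converges in $E$. If the limit is $\delta=(\delta_A)$, then the residual spaces are*
$$A^*=(\operatorname{graph}\delta_A)^\perp=\operatorname{graph}(-\delta_A^\dagger).\tag{5.1}$$

*Proof.* The kernel of $P_A^{Y_\nu}$ is the image under $g_\nu^{-1}$ of the $H_\nu$-orthogonal complement of $\tau_\nu g_\nu A$. So $P_A^{Y_\nu}$ converges if and only if $\tau_\nu g_\nu A$ tends to a subspace $B$ with $A\cap B^\perp=0$. In that case $A^*=B^\perp$.

Since $g_\nu\mathbf a\to\mathbf a$ and $\mathbf a$ is lower, the $E'$-component of $\tau_\nu g_\nu\mathbf a$ tends to zero. Its $E$-component is $\tau_\nu\cdot\Phi(g_\nu)$.

Suppose the latter tends to $\delta$, so that $B=\operatorname{graph}\delta_A$. Let $A$ be the graph of the lower map $T$. If $a+Ta\in B^\perp$, then $a=-\delta_A^\dagger Ta$. The map $\delta_A^\dagger T$ is lower, hence nilpotent, so $a=0$. Thus the approximation is admissible and (5.1) holds.

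Conversely, suppose that $\tau_\nu g_\nu A\to B$ with $A\cap B^\perp=0$. We must show that $B$ lies in the chart. Choose an $H$-orthonormal basis of $V$ made of bases of the $A_k$ and $A_k'$. Let $p_I$ be the Plücker coordinates of $g_\nu A$, normalised so that the coordinate indexed by $\operatorname{gr}A$ is $1$. With the same normalisation, those of $\tau_\nu g_\nu A$ are $w_Ip_I$ for some $w_I>0$. Both $p_I$ and $w_I$ depend on $\nu$.

Up to sign, $p_I$ tends to a minor of $T$. If that minor is non-zero, then $w_I\le1$ for large $\nu$, because $T$ is lower. Otherwise $p_I\to0$. With $M_\nu=\max_Iw_I|p_I|$, this gives
$$\sum_Iw_I|p_I|^2\le O(1)+o(M_\nu).$$
The left side is the inner product of the Plücker vectors of $g_\nu A$ and $\tau_\nu g_\nu A$. The Plücker vectors of $A$ and $B$ are not orthogonal, because $A\cap B^\perp=0$. So the left side is at least $cM_\nu$ for some $c>0$ and all large $\nu$. Hence $M_\nu$ is bounded, and $B$ lies in the chart. ∎

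### 5.2. When does a limit come from a graded stabilisation?

The limit MLEs need not determine the flag or the inner product $H$. The next result accounts for this.

**Proposition 5.2.** *Let $\delta\in E$. The spaces (5.1) are the residual spaces of a graded stabilisation of $f$ if and only if $\delta\in N\mathbf o$. In that case it can be chosen with flag $K_\bullet$.*

*Proof.* If $\delta=g\mathbf o$, then $A^*=(g^\dagger)^{-1}(\operatorname{gr}A)^\perp$. The map $g^\dagger$ preserves $K_\bullet$ and is the identity on each $\operatorname{gr}_kV$. In particular $fg^\dagger=f$. So $\widetilde f(\epsilon)g^\dagger$ is a graded stabilisation of $f$, with splitting $\bigoplus(g^\dagger)^{-1}V_k$. Its residual spaces are the $A^*$, by Proposition 4.1.

Conversely, suppose the $A^*$ are the residual spaces of a graded stabilisation with some flag $K'_\bullet$. Let $P_A$ be the projection onto $A$ along $A^*$, and let $\mathcal R$ be the algebra generated by the $P_A$ for $A\in\mathcal A$.

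Since $\delta_A^\dagger$ is lower, $\operatorname{gr}_kA^*=A_k'$. Counting dimensions gives $K_k=(A\cap K_k)\oplus(A^*\cap K_k)$. So $P_A$ preserves $K_\bullet$ and acts on $\operatorname{gr}_kV$ as an orthogonal projection. The $\mathcal R$-module $\bigoplus\operatorname{gr}_kV$ is therefore semisimple. The same holds for the flag $K'_\bullet$. By the Jordan–Hölder theorem, the two associated graded modules are isomorphic as $\mathcal R$-modules. An isomorphism matches the kernels of each $P_A$.

View $M=(V;(A^*)_{A\in\mathcal A})$ as a representation of the quiver with one central vertex and one incoming arrow for each $A$. Each flag filters $M$, and we have just shown that the two associated graded representations are isomorphic. By Proposition 4.1, the one for $K'_\bullet$ is isomorphic to $M$. Hence
$$M\cong\bigoplus_kM_{k-1}/M_k,\qquad M_k=(K_k;(A^*\cap K_k)_A).\tag{5.2}$$

A standard argument (compare [Miy67]) shows that this filtration splits. For any representation $Q$,
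$$\dim\operatorname{Hom}(Q,M_{k-1})\le\dim\operatorname{Hom}(Q,M_k)+\dim\operatorname{Hom}(Q,M_{k-1}/M_k).$$
Summing over $k$ and using (5.2), we see that each inequality is an equality. Taking $Q=M_{k-1}/M_k$, the identity of $Q$ lifts to a map $Q\to M_{k-1}$.

Thus $K_\bullet$ has a splitting $\bigoplus\widehat V_k$ with $A^*=\bigoplus(A^*\cap\widehat V_k)$ for all $A\in\mathcal A$. There is a lower map $X$ with $(1+X)V_k=\widehat V_k$ for all $k$. Then $A^*=(1+X)(\operatorname{gr}A)^\perp$, and so $\delta=(1+X^\dagger)^{-1}\mathbf o$. ∎

### 5.3. When do all limits come from graded stabilisations?

It remains to compare the limits of $\tau_\nu\cdot\Phi(g_\nu)$ with the orbit $N\mathbf o$. Put $d=d(K_\bullet)$. We use Euclidean norms for which distinct blocks are orthogonal.

The derivative at $1$ of the map $g\mapsto g\mathbf o$ is a linear map $\mathfrak n\to E$. It respects blocks and has kernel $\mathfrak u$. Call its image $L$. Working block by block, choose a complement $\mathfrak s$ of $\mathfrak u$ in $\mathfrak n$ and a projection $\pi:E\to L$. Then $\mathfrak s$ is preserved by scalings, and $\pi$ commutes with them.

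**Lemma 5.3.** *If $\delta\in N\mathbf o$ and $\pi\delta=0$, then $\delta=0$.*

*Proof.* Near $1$, the set $\{g\in N:\pi(g\mathbf o)=0\}$ is a manifold of dimension $d$. It contains $1+\mathfrak u$, which also has dimension $d$, so the two sets agree near $1$. Both are invariant under conjugation by scalings, and every $g\in N$ has such conjugates arbitrarily near $1$. So the sets are equal. Finally, $1+\mathfrak u$ fixes $\mathbf o$. ∎

*Proof of Theorem 1.1.* For $s\in\mathfrak s$ and $p\in E'$, put
$$\Psi(s,p)=\pi\big(((1+s)p)^+\big)$$
whenever $(1+s)p$ lies in the chart. This map commutes with scalings and satisfies $\Psi(0,p)=0$. Its derivative in $s$ at $(0,0)$ is an isomorphism $\mathfrak s\to L$. So there are $r,c>0$ such that $\Psi$ is defined and
$$|\Psi(s,p)|\ge c|s|\qquad\text{whenever }|s|,|p|\le r.\tag{5.3}$$
In particular $\partial_s\Psi(0,p)$ is invertible for $|p|\le r$. Since $\tau(\epsilon)\mathbf a\to0$, it is also invertible at $p=\mathbf a$.

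It follows that $Z'=\{\pi\Phi=0\}$ is smooth of dimension $d$ at $1$, with tangent space complementary to $\mathfrak s$. It contains $Z=\{\Phi=0\}$. By Lemma 2.3, this proves (a). Part (c) also follows from Lemma 2.3, because for $t=2$ the number $d$ is the dimension of the tangent space of $Z$.

Since $Z'$ is smooth at $1$, equality holds in (a) if and only if $\Phi$ vanishes on the $\mathbb K$-points of $Z'$ near $1$. For $\mathbb K=\mathbb R$ this uses that the real points near a smooth real point are Zariski dense in its component. We now prove (b).

*Suppose that equality fails.* Choose $g_\nu\to1$ with $\pi\Phi(g_\nu)=0$ and $\Phi(g_\nu)\ne0$. Choose $\epsilon_\nu>0$ with $|\tau(\epsilon_\nu)\cdot\Phi(g_\nu)|=1$. Then $\epsilon_\nu\to0$, because $\Phi(g_\nu)\to0$. Along a subsequence, $\tau(\epsilon_\nu)\cdot\Phi(g_\nu)$ tends to some $\delta\ne0$ with $\pi\delta=0$. By Lemma 5.3, $\delta\notin N\mathbf o$.

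The samples $Y_\nu=\widetilde f(\epsilon_\nu)g_\nu$ tend to $f$ and have the form (3.1). The norm $\|Y_\nu x\|$ is uniformly comparable to $\sum_k\epsilon_\nu^{k-1}\|(g_\nu x)_k\|$. By the min–max principle, $Y_\nu$ has $\dim V_k$ singular values of order $\epsilon_\nu^{k-1}$. Also, unit vectors with $\|Y_\nu x\|=O(\epsilon_\nu^k)$ approach $K_k$. So the kernel flag is $K_\bullet$. By Propositions 5.1 and 5.2, the approximation is admissible and no graded stabilisation has its limits.

*Suppose that equality holds.* Take an admissible approximation with kernel flag $K_\bullet$. Passing to a subsequence does not change its limits, so we may assume (3.1). Then $\tau_\nu g_\nu\mathbf a$ tends to some $\delta\in E$, and we must show that $\delta\in N\mathbf o$.

Since $Z=Z'$ near $1$, the inverse function theorem gives $g_\nu=(1+s_\nu)z_\nu$, with $s_\nu\to0$ in $\mathfrak s$ and $z_\nu\to1$ in $Z$. The points $p_\nu=z_\nu\mathbf a$ lie in $E'$ and tend to $\mathbf a$. Hence $\tau_\nu p_\nu\to\mathbf o$.

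We claim that $\tau_\nu\cdot s_\nu$ is bounded. Fix $\alpha=\tau(\epsilon_0)$, with $\epsilon_0$ so small that $|\alpha\mathbf a|<r$ and $|\alpha^{-1}\cdot\pi\delta|<cr$. For large $\nu$, consider the path of scalings
$$\gamma_\theta=(\alpha^{-2}\tau_\nu)^\theta\alpha,\qquad0\le\theta\le1,$$
from $\alpha$ to $\alpha^{-1}\tau_\nu$. The scalars of $\alpha^{-2}\tau_\nu$ decrease with $k$. So as $\theta$ grows, norms in $E$ do not decrease and norms in $E'$ do not increase. Therefore, for large $\nu$ and all $\theta$, we have $|\gamma_\theta p_\nu|\le|\alpha p_\nu|<r$ and
$$|\Psi(\gamma_\theta\cdot s_\nu,\gamma_\theta p_\nu)|=|\gamma_\theta\cdot\pi\Phi(g_\nu)|\le|\alpha^{-1}\tau_\nu\cdot\pi\Phi(g_\nu)|<cr.$$
By (5.3), $|\gamma_\theta\cdot s_\nu|$ never equals $r$. It is less than $r$ at $\theta=0$, and hence at $\theta=1$. This proves the claim.

Along a subsequence, $\tau_\nu\cdot s_\nu$ tends to some $s$. Then
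$$\delta=\lim\tau_\nu g_\nu\mathbf a=\lim(1+\tau_\nu\cdot s_\nu)(\tau_\nu p_\nu)=(1+s)\mathbf o.$$
Proposition 5.2 completes the proof. ∎

### 5.4. Examples

If $f$ has rank $r$ and any $r$ of its columns are independent, then its matroid stratum is open in the Grassmannian, hence smooth. So for a generic sample, the families $f+\epsilon f'$ account for all admissible approximations on one scale.

Corey and Luber [CL23] prove that complex realisation spaces of rank three matroids on at most $11$ elements are smooth, and that singular ones exist on $12$ or more elements. This gives the following.

**Corollary 5.4 (Samples of rank three).** *Let $\mathbb K=\mathbb C$, and consider admissible approximations with $t=2$ of samples of rank three. If $m\le11$, each has the same limit $\Lambda$-MLEs as a graded stabilisation $f+\epsilon f'$. If $m\geq12$, there is one whose limits are not those of any graded stabilisation.*

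With two scales, no singularity is needed.

**Example 5.5 (The complete quadrilateral).** Let
$$f=\begin{pmatrix}1&0&2&1&-1&-2\\0&1&3&-1&-3&-2\end{pmatrix},\qquad q=\begin{pmatrix}1&0&0&1&1&0\\0&1&0&-1&0&1\\0&0&1&0&-1&-1\end{pmatrix},$$
with the rows of $f$ repeated so that $n=6$. Put $K_1=\ker f$ and $K_2=\ker q$. The rows of $f$ lie in the row space of $q$, so $K_2\subset K_1$. The graded pieces have dimensions $2,1,3$.

The columns of $q$ are the six intersection points of four general lines in $\mathbb P^2$. This configuration is projectively unique. So within the stratum $K_2$ varies only by rescaling the columns, in a family of dimension at most $5$. Given $K_2$, the space $K_1$ is a point of $\mathbb P(V/K_2)$. Hence $\dim Z(K_\bullet)\le7$.

Any two columns of $f$ are independent. So if $A\in\mathcal A$ meets $K_1$ non-trivially, then $\operatorname{gr}_1A=\operatorname{gr}_1V$. Thus all maps into $\operatorname{gr}_1V$ count towards $d(K_\bullet)$, and $d(K_\bullet)\ge2\cdot(1+3)=8$. By Theorem 1.1, over either field, $f$ has an admissible approximation whose limit $\Lambda$-MLEs are not those of any graded stabilisation.

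## 6. From regression rules to complete collineations

We now allow all subspaces of $V$ as spaces of regressors, and prove Theorems 1.2 and 1.3.

### 6.1. Coherent rules

For a coherent rule, put $A^*=P_A^{-1}(0)$ and $x^*=\langle x\rangle^*$.

**Lemma 6.1 (Coherent rules are linear).** *In a coherent rule, each $P_A$ is a linear projection onto $A$. Coherent rules correspond bijectively to inclusion-reversing maps $A\mapsto A^*$ with $V=A\oplus A^*$. The functionals $\beta(\cdot,x)$ with $0\ne x\in A$ span the annihilator of $A^*$, so a coherent rule is determined by its slopes.*

*Proof.* By (R1), $P_A$ is the identity on $A$. Let $B$ be a hyperplane, and put $u=y-P_By$ for some $y\notin B$. Then (R1) gives $P_B(cu+b)=b$ for $b\in B$, so $P_B$ is linear.

For general $A$, let $U$ be the sum of the lines $B^*$ over all hyperplanes $B\supseteq A$. By (R2), $P_A(a+u)=a$ for $a\in A$ and $u\in U$. No hyperplane contains $A+U$, since $B^*\not\subseteq B$. So $V=A\oplus U$, and $P_A$ is the projection along $U$. For linear projections, (R2) says precisely that $B^*\subseteq A^*$.

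The functionals $\beta(\cdot,x)$ with $0\neq x\in A$ vanish on $A^*$. They have no common non-zero zero in $A$, since $\beta(x,x)=1$. So they span the annihilator of $A^*$. ∎

Lexicographic products exist. Indeed, put $A^*=\bigoplus_k(A_k)^*$, with complements formed inside each $V_k$. This reverses inclusions and has the right dimension. It meets $A$ trivially, as one sees from the first non-zero component of a vector in the intersection. The slopes of this rule are (1.1). Proposition 4.1 says that the limits along graded stabilisations are lexicographic products of least squares rules.

**Lemma 6.2 (Removing the sample).** *A coherent rule fits $f$ if and only if it is the lexicographic product of least squares given $f$ on a complement of $\ker f$, and a coherent rule on $\ker f$.*

*Proof.* Suppose the rule fits $f$. Put $K=\ker f$ and $V_1=K^*$. If $x\notin K$, then $\beta(y,x)=h_f(y,x)/h_f(x,x)$, which depends only on the components in $V_1$. If $x\in K$, then $\beta(y,x)=\beta(P_Ky,x)$ by (R2). This is (1.1). Conversely, in such a product $A^*\subseteq A_1'\oplus K$, so $f(A^*)\perp f(A)$. ∎

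### 6.2. Which coherent rules are measurable?

Theorem 1.3 follows by applying the next result to $\ker f$ and using Lemma 6.2. Its converse direction holds because (1.1) preserves measurability.

**Proposition 6.3.** *A measurable coherent rule is a lexicographic product in which each factor of dimension other than two has slopes $B(y,x)/B(x,x)$, for a sesquilinear form $B$ with $B(x,x)\neq0$ for $x\neq0$.*

*Proof.* Define $\phi:\mathbb P(V)\to\mathbb P(V^\vee)$ by $\phi(x)=[\beta(\cdot,x)]$. Let $\phi(A)$ be the span of the images of the points of $A$. By Lemma 6.1,
$$\dim\phi(A)=\dim A\quad\text{for all }A.\tag{6.1}$$
Restriction of functionals identifies $\phi(A)$ with $A^\vee$, so $\phi$ is Borel on each projective line.

*Step 1: coordinates.* Choose vectors $b_i$ with $\phi(b_i)=[w_i]$ for a basis $(w_i)$ of $V^\vee$. By (6.1), $(b_i)$ is a basis of $V$. For an index set $I$, let $V_I$ and $W_I$ be the spans of the $b_i$ and of the $w_i$ with $i\in I$. Then $\phi(V_I)=W_I$. Write $x_I$ and $w_I$ for the components of vectors $x$ and $w$ in these spaces. We claim that
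$$\phi(x)=[w]\ \text{ and }\ w_I\ne0\quad\Longrightarrow\quad x_I\ne0\ \text{ and }\ \phi(x_I)=[w_I].\tag{6.2}$$
Indeed $x\notin V_{I^c}$, and (6.1) gives $\phi(\langle x\rangle+V_{I^c})=\langle w\rangle+W_{I^c}$. This space meets $W_I$ in $\langle w_I\rangle$.

For $i\ne j$, let $S_{ij}$ be the Borel set of $s\in\mathbb K$ with $\phi(b_j+sb_i)\ne[w_i]$. For $s\in S_{ij}$, write
$$\phi(b_j+sb_i)=[w_j+\sigma_{ij}(s)w_i].$$
Then $0\in S_{ij}$ and $\sigma_{ij}(0)=0$. For $s\ne0$, the point $\phi(b_j+sb_i)$ cannot equal both $[w_i]$ and $[w_j]$, so
$$s\in S_{ij}\quad\text{or}\quad s^{-1}\in S_{ji}.\tag{6.3}$$
Suppose that $w_j$ occurs in $\phi(x)$. By (6.2), we have $x_j\ne0$ and $x_i/x_j\in S_{ij}$ for all $i\neq j$, and
$$\phi(x)=\Big[w_j+\sum_{i\ne j}\sigma_{ij}(x_i/x_j)w_i\Big].\tag{6.4}$$

*Step 2: an addition formula.* Let $i,j,k$ be distinct, and let $s\in S_{ij}$, $a\in S_{ik}$ and $c\in S_{kj}$. We show that
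$$s\pm ac\in S_{ij},\qquad\sigma_{ij}(s+ac)=\sigma_{ij}(s)+\sigma_{ik}(a)\sigma_{kj}(c).\tag{6.5}$$
Put $z=b_k+ab_i$. By (6.1),
$$\phi(b_j+sb_i+cz)=\big[\lambda(w_j+\sigma_{ij}(s)w_i)+\mu(w_k+\sigma_{ik}(a)w_i)\big]$$
for some $(\lambda,\mu)\neq(0,0)$. By (6.2) for $I=\{j,k\}$, we have $[\lambda:\mu]=[1:\sigma_{kj}(c)]$. Now (6.4) gives both claims about $s+ac$.

Next put $y=b_j+(s-ac)b_i$ and $x=y+cz=b_j+sb_i+cb_k$. The vector $w_j$ occurs in $\phi(x)$. Otherwise (6.2), for $\{i,j\}$ or for $\{k,j\}$, would contradict $s\in S_{ij}$ or $c\in S_{kj}$. If $\phi(y)=[w_i]$, then $\phi(x)$ would lie in $\phi(\langle y,z\rangle)=\langle w_i,w_k\rangle$. Hence $s-ac\in S_{ij}$.

*Step 3: the layers.* Write $i\preceq j$ if $i=j$ or $S_{ij}\ne\{0\}$. This relation is total by (6.3) and transitive by (6.5). List its equivalence classes as $I_1\succ\dots\succ I_t$, and put $K_k=V_{I_{k+1}\cup\dots\cup I_t}$.

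Let $x\in K_{k-1}\setminus K_k$. If $w_j$ occurs in $\phi(x)$, then by Step 1 we have $x_j\ne0$, and $i\preceq j$ whenever $x_i\ne0$. So $j\in I_k$. By (6.2),
$$\phi(x)=\phi(x_{I_k})\in\mathbb P(W_{I_k}).$$
For $z\in K_k$ and $c\in\mathbb K$, a functional representing $\phi(x)=\phi(x+cz)$ does not vanish at $x+cz$. Since this holds for every $c$, the functional vanishes at $z$. Thus $W_{I_k}$ annihilates $K_k$.

Let $V=\bigoplus V_k$ be the decomposition dual to $V^\vee=\bigoplus W_{I_k}$. It splits $K_\bullet$, by the last sentence and a dimension count. On $K_{k-1}\setminus K_k$, the point $\phi(x)$ depends only on the component of $x$ in $V_k$, and it annihilates $V_l$ for $l\neq k$. So the rule is the lexicographic product of its restrictions to the $V_k$.

*Step 4: large layers.* A factor of dimension one has the stated form. Let $I$ be a class with $|I|\ge3$, and take all indices in $I$. By (6.3), some $S_{ik}$ has positive measure.

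Let $j$ be a third index, and choose $0\ne c\in S_{kj}$. By (6.5), $S_{ij}$ contains the additive group generated by $S_{ik}c$. This group is $\mathbb K$, since by Steinhaus's theorem the difference set of a set of positive measure is a neighbourhood of zero. In the same way $S_{jk}=\mathbb K$. Any ordered pair of distinct indices can be reached by changing one entry at a time, so $S_{ij}=\mathbb K$ for all $i\neq j$.

For $s\ne0$ we have $s^{-1}\in S_{ji}$, and so $\sigma_{ij}(s)\ne0$. By (6.4), we may rescale the $w_i$ so that $\phi(\sum_Ib_i)=[\sum_Iw_i]$. Then $\sigma_{ij}(1)=1$ for all $i\neq j$.

Putting $s=0$ in (6.5), with $a=1$ or $c=1$, shows that all the $\sigma_{ij}$ equal one map $\sigma$. By (6.5), $\sigma$ is a field endomorphism. It is measurable and additive, hence continuous. So it is the identity or complex conjugation. By (6.4), on this layer $\phi(x)=[B(\cdot,x)]$, where
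$$B(y,x)=\sum_{i\in I}\sigma(x_i)w_i(y).$$
We have $B(x,x)\ne0$ for $x\ne0$, because $\beta(x,x)=1$. Over $\mathbb C$ this rules out a bilinear $B$, so $\sigma$ is conjugation. ∎

### 6.3. Which coherent rules are limits of MLEs?

In dimension two, every fixed-point-free self-map $x\mapsto x^*$ of the projective line defines a coherent rule. Identity (R3) removes this freedom.

**Lemma 6.4.** *In dimension two, a coherent rule satisfying (R3) is either least squares for an inner product or a lexicographic product of two lines.*

*Proof.* Suppose first that $\beta(x,y)=0\ne\beta(y,x)$ for some non-zero $x,y$. Then $y^*=\langle x\rangle$, and (R3) gives $\beta(z,y)\beta(x,z)=0$ for all $z\neq0$. So $z^*=\langle x\rangle$ for all $z\notin\langle x\rangle$. The rule is the lexicographic product for $V_1=x^*$ and $V_2=\langle x\rangle$.

Otherwise the relation $x\in y^*$ is symmetric. Choose a basis with $b_1\in b_2^*$ and $b_2\in b_1^*$, so that $\beta(z,b_i)=z_i$. Taking two equal vectors in (R3) shows that $\beta(x,y)\beta(y,x)$ is always real. So for $z_1z_2\ne0$ we can write $\beta(b_i,z)=r_i(z)\overline{z_i}$, with $r_i(z)$ real and non-zero.

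Let $u=b_1+b_2$. Applying (R3) to $(b_i,z,u)$ gives
$$r_i(z)\beta(z,u)=r_i(u)\overline{\beta(u,z)},\qquad i=1,2.$$
Define the non-degenerate Hermitian form $h(y,z)=\sum_ir_i(u)y_i\overline{z_i}$. If $z_1z_2\ne0$ and $z\notin u^*$, the last display shows that $z^*$ is the $h$-orthogonal complement of $z$. This applies in particular to $z=u$. The same conclusion is immediate if $z_1z_2=0$. It holds for $z\in u^*$ because then $z^*=\langle u\rangle$. Since $z\notin z^*$ for all $z\neq0$, the form $h$ is definite. ∎

*Proof of Theorem 1.2.* Clearly (c) implies (b). The normal equations and (R1)–(R3) pass to limits of linear projections, so (b) implies (a).

Assume (a). Lemma 6.4 applies to the restriction of the rule to each two-dimensional subspace. In particular the rule is measurable, so Theorem 1.3 applies. By Lemma 6.4 again, each two-dimensional factor either comes from an inner product or splits into two lines.

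Consider a factor of dimension at least three, with form $B$. The restriction of $B$ to any two-dimensional subspace is non-degenerate, so $x\mapsto x^*$ is injective there. This excludes a product of two lines. Hence the restriction has the same orthogonality relation as an inner product, and is therefore a scalar multiple of it. Scale $B$ so that $B(x_0,x_0)=1$ for some $x_0$. The two-dimensional subspaces through $x_0$ show that $B(x,x)>0$ for all $x\ne0$. So all the scalars are positive, and $B$ is an inner product.

The rule is thus a lexicographic product of least squares rules, the first being least squares given $f$. By Section 4 it is the limit along a graded stabilisation. This proves (c).

Finally, the rule determines the flag. By (1.1), $K_k$ consists of the $y\in K_{k-1}$ such that $\beta(y,x)=0$ for a dense set of $x\in K_{k-1}$. It determines the splitting, since $V_k=K_{k-1}\cap K_k^*$. The slopes on $V_k$ then determine its inner product up to scale. ∎

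**Example 6.5 (Measurability is needed in Theorem 1.3).** We use the colouring of Monsky [Mon70]. Extend the $2$-adic absolute value to $\mathbb K$. For $0\ne x\in\mathbb K^3$, let $j(x)$ be the first index at which $|x_j|_2$ is largest. Set
$$A^*=\{y:y_{j(x)}=0\text{ for all }0\ne x\in A\}.$$
Then $A\cap A^*=0$. Vectors with distinct values of $j$ are independent, since after rescaling their reductions modulo the maximal ideal are in echelon form. So $A^*$ is a complement of $A$, and we obtain a coherent rule.

The map $x\mapsto x^*$ takes three values, and each fibre spans $\mathbb K^3$. A rule given by a form takes infinitely many values. A product with several factors has a fibre inside a proper subspace. Placing this rule on a three-dimensional $\ker f$ therefore gives a coherent rule that fits $f$ and is not of the form in Theorem 1.3.

## 7. Outlook

Theorem 1.1 turns the converse to the limit theorem of [BHRS23] into a dimension count. By Theorem 1.2, an admissible approximation that escapes all graded stabilisations must fail to converge after some linear change of variables.

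Two questions remain open. First, Example 5.5 shows that the count can fail with six variables, and we do not know whether six is the minimum. Second, when the count fails, Proposition 5.1 describes the additional limits as weighted normal directions to the stratum. It would be useful to know whether they can be characterised by identities and inequalities among the coordinate regression coefficients alone, as Theorem 1.2 does for all subspaces.
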